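# Dimension-Free Sparsity-Agnostic Lasso Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear contextual bandits with $d$ features, of which an unknown number $s_0$ are relevant. For features in the Euclidean unit ball, Oh, Iyengar and Zeevi proved a regret bound of order $D\sqrt{T\log(dT)}$, where $D=s_0/\phi_0^2$ and $\phi_0$ is the compatibility constant. They conjectured that its dependence on $s_0$ and $d$ is optimal. Under the same assumptions, we give a polynomial-time greedy Lasso policy with regret of order $D^{1/4}\sqrt T$. The bound contains no logarithm and does not involve $d$, even in its additive term, and the exponent $1/4$ is optimal. A second policy needs no symmetry assumption. With a matching lower bound, it shows that the minimax regret in the original setting is of order $\sqrt{s_0T\log(e\min\{d,\phi_0^{-2}\}/s_0)}$. Neither policy knows $s_0$ or $\phi_0$.

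## 1 Introduction

In a contextual bandit, an agent repeatedly sees a feature vector for each arm, pulls one arm, and observes only that arm's reward. In the generalized linear model, the mean reward is an increasing function of the inner product between the feature vector and an unknown $\beta^*\in\mathbb R^d$. When $d$ is large, one hopes for regret governed by $s_0=\|\beta^*\|_0$, without having to supply $s_0$ to the algorithm.

Oh, Iyengar and Zeevi (2021), henceforth OIZ, showed that greedy play with the Lasso achieves this. They assume $\|x\|_2\le x_{\max}$ for all features, compatibility with constant $\phi_0$, and a context distribution that is symmetric up to a factor $\nu$. Put

$$D=\frac{s_0x_{\max}^2}{\phi_0^2},\qquad d_*=\min\Big\{d,\frac{x_{\max}^2}{\phi_0^2}\Big\},\qquad L=s_0\log\frac{ed_*}{s_0}.$$

With features scaled so that $x_{\max}=1$, their main theorem bounds the two-armed regret of SA Lasso Bandit by

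$$\mathcal O\big(\nu D\sqrt{T\log(dT)}+(\nu D)^2\log (2d)\big).\tag{1}$$

Our contributions are the following.

(a) Under the same assumptions, a greedy Lasso policy with a data-driven penalty has regret
$$\mathcal O\big(\nu^{3/4}D^{1/4}\sqrt T+(\nu D)^{3/2}\big)$$
(Theorem 1). This disproves the conjecture of OIZ that (1) has the best possible dependence on $s_0$ and $d$.

(b) A second policy has regret $\mathcal O(\sqrt{L\min\{\nu,L\}T})$, where $\nu=\infty$ and $\phi_0=0$ are allowed. It enumerates supports. A polynomial-time version has regret $\mathcal O(D\sqrt T)$, so it improves on (1) without any symmetry assumption (Theorem 2).

(c) Lower bounds show that the rates $D^{1/4}\sqrt T$ and $\sqrt{LT}$ are optimal, and that an adaptive policy must pay the factor $\sqrt\nu$ in (b) (Theorem 3).

The main change in (a) is the size of the penalty. Apart from its dependence on $\nu$, the right penalty after $t$ rounds is of order $D^{-1/4}/\sqrt t$, well below the customary $\sqrt{\log (dt)/t}$. A change is necessary: the worst-case regret of SA Lasso Bandit itself is of order $\sqrt{DT\log(dT)}$ (Proposition 1).

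Section 2 discusses earlier work, and Sections 3 and 4 give the model and the algorithm. Sections 5 and 6 contain the upper and lower bounds for two arms, and Section 7 treats $K$ arms. All proofs are in the appendices.

## 2 Related Work

### 2.1 Review

The Lasso bandits of Bastani and Bayati (2020) and Kim and Paik (2019) are tuned using $s_0$. After OIZ removed this requirement, sharper rates were obtained under additional conditions. The closest result is that of Ariu, Abe and Proutière (2022). Their regret is of order $(\log s_0)\sqrt{s_0T}$, plus roughly $s_0^2\log d$. They add a minimum signal strength and a sparse positive definiteness condition. Ren and Zhou (2020) obtain $\sqrt{s_0T}$ up to logarithms under a bounded density condition, and prove a lower bound of order $\sqrt{s_0T}$.

Li, Yang and Narisetty (2021), Chakraborty, Roy and Tewari (2023), Lee, Hwang and Oh (2025), and Liu and Song (2025) use margin or anti-concentration conditions, which we do not impose. Ichikawa et al. (2024) enlarge the class of distributions on which greedy play succeeds. For adversarial action sets, Jin, Jang and Cesa-Bianchi (2024) obtain a sparsity-agnostic bound of $\tilde{\mathcal O}(s_0\sqrt{dT})$. Much of this literature bounds features in $\ell_\infty$ rather than $\ell_2$. Theorem 1 covers both conventions.

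Our first policy builds on several ideas from statistics. Van de Geer and Lederer (2013) showed that entropy conditions on a fixed design permit a smaller penalty and give a prediction error proportional to $(s_0/\phi_0^2)^\alpha$ with $\alpha<1$. Their penalty depends on $s_0/\phi_0^2$. Our estimation bound is a counterpart of their case $\alpha=1/2$ for adaptively collected data and unknown $s_0/\phi_0^2$. Bellec, Lecué and Tsybakov (2018) tuned the Lasso at level $\sqrt{\log(d/s_0)}$ by Lepski's method, and our selection rule has the form of Goldenshluger and Lepski (2011). We prove concentration by the variational method, as in Oliveira (2016), Catoni and Giulini (2017), and Chugg and Ramdas (2025).

Our second policy uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) and exponential weights over supports (Catoni, 2004; Rigollet and Tsybakov, 2011). Combining these known tools already gives regret $\tilde{\mathcal O}(s_0\sqrt{KT})$ in exponential time. What we add is a prior built from feature variances, which replaces $d$ by $d_*$, together with the sharp logarithmic factor and the dependence on $\nu$. Our lower bound in $\nu$ adapts the model selection construction of Marinov and Zimmert (2021).

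### 2.2 Why does the existing bound depend on the dimension?

The analysis behind (1) chooses the penalty to dominate every coordinate of the noise vector $\sum_\tau\epsilon_\tau X_\tau$. A union bound then costs $\log d$. Under a Euclidean bound, however, the second moments of the coordinates sum to at most $x_{\max}^2$, so at most $k$ of them exceed $x_{\max}^2/k$. It is better to let the Lasso fit the noise in about $k$ directions and to divide the penalty by $\sqrt k$. The squared prediction error is then of order $(k+D/k)/t$, which is smallest at $k=\sqrt D$.

A further loss in (1) comes from bounding regret by the $\ell_1$ estimation error. With two arms, the prediction error suffices.

## 3 Preliminaries

### 3.1 Notation

For positive semidefinite $V$, let $\|v\|_V^2=v^\top Vv$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. We write $X^{(j)}$ for the $j$-th coordinate of a feature vector and $z_+=\max\{z,0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

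### 3.2 Generalized Linear Contextual Bandits

In round $t$, the context $\mathcal X_t=(X_{t,1},\dots,X_{t,K})$ is drawn from a fixed unknown law, independently of the history $\mathcal F_{t-1}$. The agent picks $a_t$ and observes
$$Y_t=\mu(X_t^\top\beta^*)+\epsilon_t,\qquad X_t:=X_{t,a_t}.$$
The link $\mu$ is known. Given $\mathcal F_{t-1}$, $\mathcal X_t$ and $a_t$, the noise is centered and $\sigma$-sub-Gaussian. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\Big[\max_i\mu(X_{t,i}^\top\beta^*)-\mu(X_t^\top\beta^*)\Big].$$
Let $S_0$ be the support of $\beta^*$, with $s_0=|S_0|\ge1$. Define
$$\Sigma=\frac1K\sum_{i=1}^K\mathbb E[X_{t,i}X_{t,i}^\top],\qquad V_t=\sum_{\tau\le t}X_\tau X_\tau^\top,\qquad M_t=\sum_{\tau\le t}\epsilon_\tau X_\tau.$$

### 3.3 Lasso for Generalized Linear Models

Let $m$ be an antiderivative of $\mu$, and put $\ell_t(\beta)=\frac1t\sum_{\tau\le t}[m(X_\tau^\top\beta)-Y_\tau X_\tau^\top\beta]$. A Lasso estimate with penalty $\lambda$ is any minimizer of $\ell_t(\beta)+\lambda\|\beta\|_1$.

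## 4 Proposed Algorithm

Let $\kappa_0$ be a lower bound on $\dot\mu$, and put $w=\sigma/\kappa_0$. Let $x_\infty\le x_{\max}$ be a known bound on $\|X_{t,i}\|_\infty$. One may always take $x_\infty=x_{\max}$. Define
$$\omega(k)=\min\Big\{\frac{x_{\max}}{\sqrt k},\ x_\infty\sqrt{2\log(1+2d/k)}\Big\}.$$

**Algorithm 1 (Multiscale Lasso Bandit).** Set $\hat\beta_1=0$. In round $t$:

1. Pull an arm maximizing $X_{t,i}^\top\hat\beta_t$, breaking ties uniformly at random.
2. For each $k$ in $\mathcal K_t=\{1,2,4,\dots\}\cap[1,t]$, compute a Lasso estimate $\hat\beta^k$ with penalty $3\sigma\omega(k)/\sqrt t$.
3. Set $\hat\beta_{t+1}=\hat\beta^{\hat k}$, where $\hat k\in\mathcal K_t$ minimizes
$$\Gamma(k)=2w\sqrt k+\max_{k'\in\mathcal K_t,\ k'\ge k}\big(\|\hat\beta^k-\hat\beta^{k'}\|_{V_t}-2w\sqrt{k'}\big)_+.$$

**Discussion of the algorithm.** The policy is greedy and solves at most $1+\log_2t$ Lasso problems per round. It uses none of $s_0,\phi_0,\nu,T$ or $\|\beta^*\|_2$. Its only required input beyond those of SA Lasso Bandit is $\kappa_0$, a property of the known link.

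## 5 Regret Analysis

### 5.1 Regularity Conditions

We use the four assumptions of OIZ.

**Assumption 1 (Boundedness).** $\|X_{t,i}\|_2\le x_{\max}$ and $\|\beta^*\|_2\le b$.

**Assumption 2 (Link).** $0<\kappa_0\le\dot\mu\le\kappa_1<\infty$.

**Assumption 3 (Compatibility).** There is $\phi_0>0$ such that $\phi_0^2\|v_{S_0}\|_1^2\le s_0\|v\|_\Sigma^2$ on the cone $\mathbb C=\{v:\|v_{S_0^c}\|_1\le3\|v_{S_0}\|_1\}$.

**Assumption 4 (Relaxed symmetry).** There is $\nu\in[1,\infty)$ such that $\mathbb P(-\mathcal X_t\in E)\le\nu\,\mathbb P(\mathcal X_t\in E)$ for all measurable $E$.

We write $B=x_{\max}b$, $\kappa=\kappa_1/\kappa_0$ and $D_\infty=s_0x_\infty^2/\phi_0^2\le D$.

**Discussion of the assumptions.** Assumption 4 is stated for measures so that it covers both densities and the discrete examples given by OIZ. Assumptions 1 and 3 constrain each other, as follows.

**Lemma 1 (Variances of active features).** Under Assumptions 1 and 3, $\sum_{j\in S_0}1/\Sigma_{jj}\le s_0/\phi_0^2$. Consequently $D\ge s_0^2$, $D_\infty\ge s_0$, $d_*\ge s_0$ and $s_0\le L\le2\sqrt D$.

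### 5.2 Regret Bound for Multiscale Lasso Bandit

**Theorem 1 (Regret bound for two arms).** Let $K=2$, let Assumptions 1–4 hold, and put $H=\min\{\sqrt{\nu D},\ \nu D_\infty\log(ed/s_0)\}$. For every $T\ge1$, Algorithm 1 satisfies
$$\mathcal R(T)\le C\kappa\sigma\sqrt{\nu HT}+C\kappa_1B\,\nu D_\infty H.$$
In particular, for every $d$,
$$\mathcal R(T)\le C\kappa\sigma\,\nu^{3/4}D^{1/4}\sqrt T+C\kappa_1B(\nu D)^{3/2}.\tag{2}$$

**Discussion of Theorem 1.** Up to absolute constants, each term of (2) improves the corresponding term of (1), with the same dependence on $\sigma$, $b$ and the link. Since $D^{1/4}\ge\sqrt{s_0}$, there is no conflict with the lower bound of order $\sqrt{s_0T}$.

The second branch of $H$ is the useful one when all coordinates have comparable variance. It gives the leading term
$$C\kappa\sigma\nu\,(x_\infty/\phi_0)\sqrt{s_0T\log(ed/s_0)}.$$
This branch needs no Euclidean bound. One may take $x_{\max}=\sqrt d\,x_\infty$, and the proof uses $B$ only as a bound on $|X_{t,i}^\top\beta^*|$. Thus the conjectured linear dependence on $s_0$ also fails in the $\ell_\infty$ convention.

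### 5.3 Challenges and Proof Outline

There are three obstacles. The noise must be controlled for adapted samples without a union bound over coordinates. The same is true of the empirical Gram matrix. Finally, the best penalty depends on unknown quantities. One lemma deals with the first two.

**Lemma 2 (Smoothing).** Fix $t\ge1$ and $k>0$. There are a probability measure $P$ on $\mathbb R^d$ and, for each $v$, a probability measure $Q_v$ with mean $v$, such that
$$\mathrm{KL}(Q_v\|P)+\tfrac t2\varsigma(v)\le k+\sqrt t\,\omega(k)\|v\|_1.$$
Here $\varsigma(v)=\sup\{\mathrm{Var}_{u\sim Q_v}(x^\top u):\|x\|_2\le x_{\max},\ \|x\|_\infty\le x_\infty\}$.

#### 5.3.1 Noise for Adapted Samples

**Lemma 3.** For any policy and any fixed $t$ and $k$, there is a random variable $Z_k\ge0$ with $\mathbb P(Z_k>z)\le e^{-z}$ such that, for all $v$,
$$M_t^\top v\le\sigma\sqrt t\,\omega(k)\|v\|_1+\sigma z_k\|v\|_{V_t},\qquad z_k:=\sqrt{2(k+Z_k)}.$$

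#### 5.3.2 The Empirical Gram Matrix

The next lemma is Lemma 2 of OIZ, extended to randomized rules.

**Lemma 4.** Let $K=2$ and let Assumption 4 hold. Suppose arm $i$ is pulled in context $\mathbf x$ with probability $p_i(\mathbf x)$, where $p_i(\mathbf x)+p_i(-\mathbf x)=1$. Then the pulled feature $X$ satisfies $\mathbb E[XX^\top]\succeq\Sigma/\nu$.

Greedy play with uniform tie-breaking is such a rule. Hence
$$\mathbb E[X_\tau X_\tau^\top\mid\mathcal F_{\tau-1}]\succeq\Sigma/\nu\quad\text{for all }\tau.\tag{3}$$
Lemmas 5–7 use only (3) and Assumptions 1–3. Let $A=\nu s_0/\phi_0^2$, and let $k_*$ be the smallest $k\in\{1,2,4,\dots\}$ with $A\omega(k)^2\le k$.

**Lemma 5.** We have $k_*\le CH$ and $A\omega(k_*)^2\ge k_*/4$. There is an absolute constant $C_1\ge2$ such that, for $t\ge T_0:=C_1\nu D_\infty k_*$, the event
$$\mathcal G_t=\Big\{\frac t{4\nu}\|v\|_\Sigma^2\le\|v\|_{V_t}^2+\frac t{128A}\|v\|_1^2\ \text{ for all }v\Big\}$$
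has probability at least $1-\exp(-t/(256\nu D_\infty))$.

#### 5.3.3 Oracle Inequality and Choice of Penalty

**Lemma 6 (Oracle inequality).** Let $\omega\ge\omega(k)$, and let $\beta^*+v$ be a Lasso estimate with penalty $3\sigma\omega/\sqrt t$. On $\mathcal G_t$,
$$\|v\|_{V_t}\le w\big(z_k+12\sqrt A\,\omega\big),\qquad \frac tA\|v\|_1^2\le128\|v\|_{V_t}^2+\frac{w^2z_k^4}{4A\omega^2}.$$

**Lemma 7 (Adaptation).** For $t\ge T_0$, the error $v=\hat\beta_{t+1}-\beta^*$ of Algorithm 1 satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal G_t}\Big(\frac{\|v\|_\Sigma^2}\nu+\frac{\|v\|_1^2}A\Big)\Big]\le\frac{Cw^2k_*}t.$$

Theorem 1 follows because greedy play with two arms loses at most $2\kappa_1\|v\|_\Sigma$ per round in expectation. Appendix B gives the details.

### 5.4 Regret without Symmetry or Compatibility

The second policy explores, and it uses $b$. We state it for any $K$. Let $\bar\sigma=\max\{\sigma,\kappa_0B\}$ and $\bar w=\bar\sigma/\kappa_0$.

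**Algorithm 2 (Variance-Weighted Bandit).** Set $\theta_1=0$. Epoch $r=1,2,\dots$ consists of three blocks of $n=n_r=2^r$ rounds. Put $\delta_r=\bar w/\sqrt{Kn_r}$.

In each round of the epoch, let $\hat a$ maximize $X_{t,i}^\top\theta_r$, and let $\hat g_i=(X_{t,\hat a}-X_{t,i})^\top\theta_r$. Pull each arm $i\ne\hat a$ with probability $\delta_r/(K\delta_r+\hat g_i)$, and pull $\hat a$ otherwise. At the end of the epoch:

1. From block 1, compute
$$\hat q_j=\frac1{2nx_{\max}^2}\sum_\tau\Big[(X_\tau^{(j)})^2+\frac1K\sum_i(X_{\tau,i}^{(j)})^2\Big].$$
Form one of two weighted families of supports.
   - *Full family:* all $S\subseteq[d]$, with $\pi(S)=2^{-|S|-1}|S|!\prod_{j\in S}\rho_j$ and $\rho_j=(\hat q_j+1/d)/2$.
   - *Nested family:* for $0\le i\le\lceil\log_2d\rceil$, the set of the $\min\{2^i,d\}$ coordinates with largest $\hat q_j$, with weight $\pi=2^{-i-1}$.
2. For each $S$ in the family, let $\hat\theta_S$ minimize the total loss $\sum_\tau[m(X_\tau^\top\theta)-Y_\tau X_\tau^\top\theta]$ on block 2, over $\theta$ supported on $S$ with $\|\theta\|_2\le b$.
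3. Draw $I$ uniformly from $\{0,\dots,n-1\}$. Let $\mathcal L_I(S)$ be the total loss of $\hat\theta_S$ on the first $I$ rounds of block 3. Draw $S$ with probability proportional to $\pi(S)e^{-\eta\mathcal L_I(S)}$, where $\eta=1/(2\kappa_0\bar w^2)$. Set $\theta_{r+1}=\hat\theta_S$.

The nested family requires $\mathcal O(\log (2d))$ convex programs per epoch. The full family requires exponentially many.

**Theorem 2.** Let $K=2$ and let Assumptions 1 and 2 hold. Set $\phi_0=0$ if Assumption 3 fails, and $\nu=\infty$ if Assumption 4 fails. Let $\Lambda=L$ for the full family and $\Lambda=\min\{d,D\}$ for the nested family. For every $T\ge1$, Algorithm 2 satisfies
$$\mathcal R(T)\le C\kappa^4\bar\sigma\sqrt{\Lambda\min\{\nu,\Lambda\}\,T}.$$

There is no additive term. With the full family, the compatibility constant enters only through a logarithm.

## 6 Lower Bounds

All instances constructed in this section have two arms, the identity link, $N(0,\sigma^2)$ noise and $x_{\max}=1$. They satisfy Assumptions 1–4.

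**Theorem 3.**

(i) Let $1\le s_0\le d$, $0<\phi_0^2\le1/s_0$ and $T\ge\sigma^2d_*L/b^2$. For every policy, there is an instance with these parameters and $\nu=1$ on which $\mathcal R(T)\ge c\sigma\sqrt{LT}$.

(ii) There is an absolute constant $C_0$ for which the following holds. Let $f\ge1$, $\nu\ge C_0$, $\log d\ge C_0f^2$ and $T\ge C_0(1+\sigma^2/b^2)d\log^2d$. Suppose a policy has regret at most $f\sigma\sqrt T$ on every instance with this $\nu$, $s_0=1$ and $\phi_0^2=1/4$. Then on some instance with the same $\nu$ and $s_0=2$,
$$\mathcal R(T)\ge c\sigma\min\big\{\sqrt{\nu\log d},\ f^{-1}\log d\big\}\sqrt T.$$

**Discussion of Theorem 3.** By Lemma 1, part (i) covers every feasible triple $(s_0,\phi_0,d)$. Together with Theorem 2, it shows that for fixed $\nu$, $b=\mathcal O(\sigma)$ and the stated horizons, the minimax regret is
$$\Theta\Big(\sigma\sqrt{s_0T\log\big(e\min\{d,\phi_0^{-2}\}/s_0\big)}\Big).$$

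For fixed $\nu$, both branches of the leading term in Theorem 1 are also sharp. Given $D$ and $d\ge\sqrt D$, the choice $s_0=\lfloor\sqrt D\rfloor$, $\phi_0^2=s_0/D$ gives the lower bound $c\sigma D^{1/4}\sqrt T$. The choice $\phi_0^2=1/d$ gives $c\sigma\sqrt{s_0T\log(ed/s_0)}$, on instances for which $D_\infty=s_0$ is admissible.

Part (ii) concerns adaptation. A policy with regret $\mathcal O(\sigma\sqrt T)$ on the simplest instances must incur order $\sigma\sqrt{L\min\{\nu,L\}T}$ on some instance with $s_0=2$. It also follows that a guarantee $f\sigma\sqrt{LT}$, valid for all instances and dimensions with a given $\nu$, requires $f\ge c\sqrt\nu$.

Finally, we determine the rate of the original algorithm.

**Proposition 1.** Consider SA Lasso Bandit, which is greedy with penalty $\lambda_t=2\sigma x_{\max}\sqrt{(4\log t+2\log d)/t}$, and let it break ties uniformly. Under the assumptions of Theorem 1,
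$$\mathcal R(T)\le C\kappa\sigma\nu\sqrt{DT\log(dT)}+C\kappa_1B(\nu D)^{3/2}.$$
Conversely, for integers $s_0\le p\le d$ and each sufficiently large $T$, there is an instance with $\nu=1$ and $\phi_0^2=1/p$ on which its regret is at least $c\sigma\sqrt{DT\log(dT)}$.

## 7 Extension to $K$ Arms

Both algorithms are defined for every $K$. For Algorithm 1 we replace Assumption 4 by the following condition.

**Assumption 5 (Greedy coverage).** There is $\nu_K\ge1$ such that, for each fixed $\beta$, the feature $X$ chosen greedily with respect to $\beta$, with uniform tie-breaking, satisfies $\mathbb E[XX^\top]\succeq\Sigma/\nu_K$.

For contexts with a density, OIZ show in their $K$-armed analysis that relaxed symmetry and their balanced covariance condition with constant $C_{\mathcal X}\ge1$ imply this with $\nu_K=2\nu C_{\mathcal X}$. Their regret bound is then (1) with $\nu_K$ in place of $\nu$.

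**Theorem 4 (Regret bounds for $K$ arms).**

(i) Under Assumptions 1–3 and 5, Algorithm 1 satisfies
$$\mathcal R(T)\le C\kappa\sigma\sqrt{\min\{K,D_\infty\}}\ \nu_K^{3/4}D^{1/4}\sqrt T+C\kappa_1B(\nu_KD)^{3/2}.$$

(ii) Under Assumptions 1 and 2 alone, Algorithm 2 satisfies $\mathcal R(T)\le C\kappa^4\bar\sigma\Lambda\sqrt{KT}$, with $\Lambda$ as in Theorem 2.

The leading term in (i) is at most $C\kappa\sigma(\nu_KD)^{3/4}\sqrt T$, so it improves the bound of OIZ for every $K$.

## 8 Concluding Remarks

Under the assumptions of OIZ, a sparsity-agnostic policy need not pay for the ambient dimension, and the factor $D$ in their bound can be replaced by $D^{1/4}$. Two questions are left open.

**Computation.** Algorithm 1 is optimal as a function of $D$. We attain the finer rate $\sqrt{LT}$ for all $(s_0,\phi_0,d)$ only by enumerating supports.

**Asymmetry and signal size.** We do not know whether the power $\nu^{3/4}$ in (2) is necessary for greedy policies. Theorem 2 also depends on $\max\{\sigma,\kappa_0B\}$, so it matches the lower bound only when the signal range is at most a constant multiple of the noise level.

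## Appendix A. Proofs of Lemmas for Theorem 1

We use the following standard fact. Let $F(u)$ be a random function with $\mathbb Ee^{F(u)}\le1$ for each $u$, and let $P$ be a deterministic probability measure. By Fubini's theorem and Markov's inequality, $Z=(\log\int e^FdP)_+$ satisfies $\mathbb P(Z>z)\le e^{-z}$. By the Donsker–Varadhan inequality,
$$\int F\,dQ\le\mathrm{KL}(Q\|P)+Z\quad\text{for all }Q\text{ simultaneously}.\tag{4}$$

### A.1 Proof of Lemma 1

Applying Assumption 3 to a basis vector shows that $\Sigma_{jj}>0$ for $j\in S_0$. Let $h=\sum_{j\in S_0}1/\Sigma_{jj}$. Apply the assumption to the vector with entries $\pm1/\Sigma_{jj}$ on $S_0$ and zero elsewhere, and average over independent signs. This gives $\phi_0^2h^2\le s_0h$, which is the first claim.

Since $\operatorname{tr}\Sigma\le x_{\max}^2$, Cauchy–Schwarz gives $h\ge s_0^2/x_{\max}^2$. Hence $D\ge s_0^2$, $d_*\ge s_0$ and $L\ge s_0$. Since $\Sigma_{jj}\le x_\infty^2$, we have $h\ge s_0/x_\infty^2$, so $D_\infty\ge s_0$. Finally, with $y=\sqrt D/s_0\ge1$, we have $L\le s_0(1+2\log y)\le2s_0y$. ∎

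### A.2 Proof of Lemma 2

We give one construction for each term in the minimum defining $\omega(k)$.

*Euclidean term.* Let $P$ have density proportional to $e^{-\|u\|_1/h}$, and let $Q_v$ be its translate by $v$. The log density ratio is $(\|u\|_1-\|u-v\|_1)/h\le\|v\|_1/h$. The coordinates are independent with variance $2h^2$. Therefore
$$\mathrm{KL}(Q_v\|P)+\tfrac t2\varsigma(v)\le\|v\|_1/h+th^2x_{\max}^2.$$
Take $h=\sqrt{k/t}/x_{\max}$.

*Sup-norm term.* This is a form of Maurey's rounding argument. Let $a=\log(1+2d/k)$, and give $u\in(h\mathbb Z)^d$ mass $P(u)\propto e^{-a\|u\|_1/h}$. The normalizing constant is $(1+2/(e^a-1))^d\le e^k$.

Let $Q_v$ round each $v_j$, independently and without bias, to its neighboring points in $h\mathbb Z$. Then $\mathbb E|u_j|=|v_j|$ and $\mathrm{Var}(u_j)\le h|v_j|$. Using $\mathrm{KL}(Q_v\|P)\le\mathbb E_{Q_v}\log(1/P(u))$,
$$\mathrm{KL}(Q_v\|P)+\tfrac t2\varsigma(v)\le k+\Big(\frac ah+\frac{thx_\infty^2}2\Big)\|v\|_1.$$
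Take $h=\sqrt{2a/t}/x_\infty$. ∎

### A.3 Proof of Lemma 3

Let $F(u)=M_t^\top u/\sigma-\|u\|_{V_t}^2/2$. Successive conditioning gives $\mathbb Ee^{F(u)}\le1$. Also $\int F\,dQ_v\ge F(v)-t\varsigma(v)/2$. By (4) and Lemma 2,
$$F(v)\le k+Z_k+\sqrt t\,\omega(k)\|v\|_1\quad\text{for all }v.$$
Apply this to $\alpha v$ with $\alpha>0$, and divide by $\alpha$:
$$M_t^\top v/\sigma\le\sqrt t\,\omega(k)\|v\|_1+\frac\alpha2\|v\|_{V_t}^2+\frac{k+Z_k}\alpha.$$
Take the infimum over $\alpha$. ∎

### A.4 Proof of Lemma 4

Fix $v$ and let $g_i(\mathbf x)=(x_i^\top v)^2$, an even function of $\mathbf x$. Then
$$\mathbb Eg_i(\mathcal X)=\mathbb E[(g_ip_i)(\mathcal X)]+\mathbb E[(g_ip_i)(-\mathcal X)]\le(1+\nu)\,\mathbb E[(g_ip_i)(\mathcal X)].$$
Summing over $i$ gives $2\|v\|_\Sigma^2\le2\nu\,\mathbb E(X^\top v)^2$. ∎

### A.5 Proof of Lemma 5

The inequality $A\omega(k)^2\le k$ holds if $k\ge\sqrt{\nu D}$. It also holds if $k\ge2\nu D_\infty\log(e+2d/s_0)$, because then $k\ge s_0$ by Lemma 1. Thus $k_*\le CH$.

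The function $\omega(k)$ is nonincreasing, and $k\omega(k)^2$ is nondecreasing. If $k_*\ge2$, then $k_*/2<A\omega(k_*/2)^2\le2A\omega(k_*)^2$. If $k_*=1$, then $A\omega(1)^2\ge Ax_\infty^2\ge1$. This proves the second claim.

Let $\psi(z)=\min\{z^2,1\}$ and
$$F(u)=\sum_{\tau\le t}\Big(\tfrac12\mathbb E[\psi(X_\tau^\top u)\mid\mathcal F_{\tau-1}]-\psi(X_\tau^\top u)\Big).$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{F(u)}\le1$.

Use Lemma 2 with $k=k_*$, and let $x_\infty\|v\|_1=1$. Every feature $x$ then has $|x^\top v|\le1$. As $\sqrt\psi$ is 1-Lipschitz,
$$\tfrac12(x^\top v)^2-\varsigma(v)\le\int\psi(x^\top u)\,dQ_v(u)\le(x^\top v)^2+\varsigma(v).$$
By (3), it follows that $\int F\,dQ_v\ge\frac t{4\nu}\|v\|_\Sigma^2-\|v\|_{V_t}^2-\frac32t\varsigma(v)$. Now (4) gives, for all such $v$,
$$\frac t{4\nu}\|v\|_\Sigma^2\le\|v\|_{V_t}^2+3\Big(k_*+\frac{\sqrt t\,\omega(k_*)}{x_\infty}\Big)+Z.$$

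Put $y=t/(Ax_\infty^2)=t/(\nu D_\infty)$. The middle term is at most $3(k_*+\sqrt{yk_*})$. This is at most $y/256$ when $y\ge C_1k_*$ and $C_1$ is large enough. If also $Z\le y/256$, the last two terms sum to at most $y/128=t\|v\|_1^2/(128A)$. By homogeneity, $\mathcal G_t$ then holds. ∎

### A.6 Proof of Lemma 6

With $\lambda=3\sigma\omega/\sqrt t$, the optimality condition gives
$$\nabla\ell_t(\beta^*+v)^\top v\le\lambda\big(\|\beta^*\|_1-\|\beta^*+v\|_1\big)\le\lambda\big(\|v_{S_0}\|_1-\|v_{S_0^c}\|_1\big).$$
By Assumption 2, $t$ times the left side is at least $\kappa_0\|v\|_{V_t}^2-M_t^\top v$. Lemma 3 therefore yields
$$\kappa_0\|v\|_{V_t}^2\le\sigma z_k\|v\|_{V_t}+\sigma\sqrt t\,\omega\big(4\|v_{S_0}\|_1-2\|v_{S_0^c}\|_1\big).\tag{5}$$

*Case $v\in\mathbb C$.* Here $\|v\|_1^2\le16\|v_{S_0}\|_1^2\le16(A/\nu)\|v\|_\Sigma^2$. On $\mathcal G_t$ this implies $\frac t{8\nu}\|v\|_\Sigma^2\le\|v\|_{V_t}^2$, and so $\|v_{S_0}\|_1^2\le8A\|v\|_{V_t}^2/t$. The second claim follows. Substituting into (5) gives the first, since $4\sqrt8\le12$.

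*Case $v\notin\mathbb C$.* Here $\|v_{S_0}\|_1<\|v\|_1/4$, so the bracket in (5) is at most $-\|v\|_1/2$. Thus $\|v\|_{V_t}\le wz_k$, and
$$\tfrac12\sigma\sqrt t\,\omega\|v\|_1\le\sigma z_k\|v\|_{V_t}-\kappa_0\|v\|_{V_t}^2\le\sigma wz_k^2/4.$$
Both claims follow. ∎

### A.7 Proof of Lemma 7

Since $t\ge T_0\ge k_*$, we have $k_*\in\mathcal K_t$. Let $U=\max_{k\in\mathcal K_t}(Z_k-k)_+$. Then
$$\mathbb P(U>z)\le e^{-z}\sum_{k\ge1}e^{-k}\le e^{-z},\qquad z_k\le2\sqrt k+\sqrt{2U}.$$
Put $\bar k=k_*+U$, so that $\mathbb E\bar k^3\le Ck_*^3$. Work on $\mathcal G_t$.

For $k\ge k_*$ we have $A\omega(k)^2\le k_*$, so Lemma 6 gives
$$\|\hat\beta^k-\beta^*\|_{V_t}\le2w\sqrt k+Cw\sqrt{\bar k}.$$
By the triangle inequality, $\Gamma(\hat k)\le\Gamma(k_*)\le Cw\sqrt{\bar k}$. In particular, $\hat k\le C\bar k$ and $z_{\hat k}^2\le C\bar k$.

The definition of $\Gamma$ implies $\|\hat\beta^k-\hat\beta^{k'}\|_{V_t}\le\Gamma(k)+\Gamma(k')$ for all $k,k'\in\mathcal K_t$. Applying this to $\hat k$ and $k_*$ gives $\|v\|_{V_t}^2\le Cw^2\bar k$.

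By the monotonicity properties of $\omega$ and Lemma 5,
$$A\omega(\hat k)^2\ge A\omega(k_*)^2\min\{1,k_*/\hat k\}\ge ck_*^2/\bar k.$$
The second inequality of Lemma 6 now gives $t\|v\|_1^2/A\le Cw^2\bar k^3/k_*^2$. By the definition of $\mathcal G_t$, a bound of the same form holds for $t\|v\|_\Sigma^2/\nu$. Take expectations. ∎

## Appendix B. Proofs of Theorem 1 and Theorem 4(i)

Condition (3) holds by Lemma 4 for Theorem 1. For Theorem 4(i), it holds by Assumption 5 with $\nu=\nu_K$.

Consider round $t+1$. Let $v=\hat\beta_{t+1}-\beta^*$, let $X$ be the chosen feature, and let $X^*$ be an optimal one. Since $X^\top\hat\beta_{t+1}\ge X^{*\top}\hat\beta_{t+1}$, the regret of the round is at most
$$\kappa_1(X-X^*)^\top v\le\kappa_1\min\Big\{\Big(2\sum_i(X_{t+1,i}^\top v)^2\Big)^{1/2},\ 2x_\infty\|v\|_1\Big\}.$$
The context is independent of $\mathcal F_t$. Hence the conditional expected regret is at most $\kappa_1\min\{\sqrt{2K}\|v\|_\Sigma,\ 2x_\infty\|v\|_1\}$. It is also at most $2\kappa_1B$.

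For $t\ge T_0$, Lemmas 5 and 7 and Jensen's inequality bound the expected regret of the round by
$$C\kappa\sigma\sqrt{\frac{\min\{K,D_\infty\}\,\nu k_*}t}+2\kappa_1Be^{-t/(256\nu D_\infty)}.$$
The earlier rounds cost at most $2\kappa_1B(T_0+1)$. Summing,
$$\mathcal R(T)\le C\kappa\sigma\sqrt{\min\{K,D_\infty\}\,\nu k_*T}+C\kappa_1B\nu D_\infty k_*.$$
Both theorems follow from $k_*\le CH\le C\sqrt{\nu D}$ and $D_\infty\le D$. ∎

## Appendix C. Proofs of Theorem 2 and Theorem 4(ii)

Given the history before epoch $r$, the features pulled in that epoch are i.i.d. Let $G=G_r$ be their second moment matrix.

**Lemma 8.** Conditionally on that history, $\mathbb E\|\theta_{r+1}-\beta^*\|_G^2\le C\kappa^3\bar w^2\Lambda/n_r$.

### C.1 Proof of Lemma 8

**Step 1: a support of large weight.** We have $\sum_j\hat q_j\le1$ and $\sum_j\rho_j\le1$. Since $\sum_{|S|=s}s!\prod_{j\in S}\rho_j\le(\sum_j\rho_j)^s$, the weights of the full family sum to at most one. So do those of the nested family.

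Each $\hat q_j$ averages $n$ independent variables in $[0,1]$ with mean $q_j=(G_{jj}+\Sigma_{jj})/(2x_{\max}^2)$. Define
$$S^\circ=\{j\in S_0:\hat q_j\ge q_j/2\},\qquad\beta^\circ=\beta^*_{S^\circ},\qquad\zeta=\beta^*-\beta^\circ.$$
Chebyshev's inequality gives $q_j\,\mathbb P(\hat q_j<q_j/2)\le4/n$. Also $\|\zeta\|_G^2\le b^2\sum_{j\in S_0\setminus S^\circ}G_{jj}$. Hence
$$n\,\mathbb E\|\zeta\|_G^2\le8s_0B^2.\tag{6}$$
By Lemma 1, $\sum_{j\in S^\circ}1/\hat q_j\le4D$. This is vacuous if $D=\infty$.

We claim that the family contains a set $S\supseteq S^\circ$, determined by block 1, with
$$|S|+\log(1/\pi(S))\le C\Lambda.\tag{7}$$

For the nested family, each $j\in S^\circ$ has $\hat q_j\ge1/(4D)$, and at most $4D$ coordinates have this property. Take the least $i$ with $2^i\ge\min\{d,4D\}$.

For the full family, take $S=S^\circ$ and let $s=|S|$. The case $s=0$ is immediate. Otherwise $\sum_{j\in S}1/\rho_j\le\min\{2s_0d,8D\}\le8s_0d_*$. The AM–GM inequality and $s!\ge(s/e)^s$ give
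$$\log\frac1{\pi(S)}\le\log2+s\log\frac{16es_0d_*}{s^2}.$$
The right side is increasing for $s\le s_0$, because $d_*\ge s_0$. It is therefore at most $CL$.

**Step 2: the fit on that support.** Condition on block 1. Let $V$ be the Gram sum of block 2, and put $u=\hat\theta_S-\beta^\circ$. Since $\beta^\circ$ is feasible, first-order optimality gives $\sum_\tau(\mu(X_\tau^\top\hat\theta_S)-Y_\tau)X_\tau^\top u\le0$. By Assumption 2 and Cauchy–Schwarz,
$$\kappa_0\|u\|_V\le\|\Pi\epsilon\|_2+\kappa_1\|\zeta\|_V,$$
where $\Pi$ projects onto the span of the design columns in $S$.

Actions in this block do not depend on its rewards. So, given the design, the noises are centered and uncorrelated, with variance at most $\sigma^2$. Thus $\mathbb E\|\Pi\epsilon\|_2^2\le\sigma^2|S|$, and
$$\mathbb E\|u\|_V^2\le2\bar w^2|S|+2\kappa^2n\|\zeta\|_G^2.$$

To pass from $V$ to $G$ we use Lemma 3.4 of Tropp (2012): independent symmetric random matrices $J_i$ satisfy
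$$\mathbb E\operatorname{tr}\exp\sum_iJ_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{J_i}.$$
Restrict all matrices to the coordinates in $S$. Take $J_0=nG/(2x_{\max}^2)$ and $J_\tau=-X_\tau X_\tau^\top/x_{\max}^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\log\mathbb Ee^{J_\tau}\preceq-G/(2x_{\max}^2)$. The right side is therefore at most $|S|$.

Hence $\gamma=(\lambda_{\max}(\sum_iJ_i))_+$ satisfies $\mathbb E\gamma\le\log(1+|S|)$. As $\|u\|_2\le2b$,
$$\tfrac n2\|u\|_G^2\le\|u\|_V^2+4B^2\gamma.$$
Average over block 1, and use (6), (7), $s_0\le\Lambda$ and $B\le\bar w$. This gives
$$n\,\mathbb E\|\hat\theta_S-\beta^*\|_G^2\le C\kappa^2\bar w^2\Lambda.\tag{8}$$

**Step 3: aggregation.** Condition on blocks 1 and 2. For a candidate $\theta$ and a round of block 3, put $\Delta=X^\top(\theta-\beta^*)$. The loss of $\theta$ minus that of $\beta^*$ equals $h-\epsilon\Delta$, where $\kappa_0\Delta^2/2\le h\le\kappa_1\Delta^2/2$. Since $\sigma\le\kappa_0\bar w$ and $|\Delta|\le2\bar w$, integrating over the noise gives
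$$\mathbb E_\epsilon\, e^{-\eta(h-\epsilon\Delta)}\le e^{-\Delta^2/(8\bar w^2)}\le1-\frac{\Delta^2}{16\bar w^2}.$$

Let $W_i=\sum_{S'}\pi(S')e^{-\eta(\mathcal L_i(S')-\mathcal L_i^*)}$, where $\mathcal L_i^*$ is the corresponding loss of $\beta^*$. Let $\theta^{(i)}$ be the candidate drawn when $I=i$. By Jensen's inequality and the last display,
$$\mathbb E\log(W_{i+1}/W_i)\le-\frac{\mathbb E\|\theta^{(i)}-\beta^*\|_G^2}{16\bar w^2}.$$
Also $W_0\le1$ and $\mathbb E\log W_n\ge\log\pi(S)-\frac12\eta\kappa_1n\|\hat\theta_S-\beta^*\|_G^2$. Summing over $i$,
$$n\,\mathbb E\|\theta_{r+1}-\beta^*\|_G^2\le16\bar w^2\log\frac1{\pi(S)}+4\kappa n\|\hat\theta_S-\beta^*\|_G^2.$$
The lemma follows from (7) and (8). ∎

### C.2 From Estimation to Regret

Take a context $(X_1,\dots,X_K)$ independent of all data. Let $p_i$ and $\hat g_i$ be its probabilities and estimated gaps in epoch $r$. Define
$$g_i=\max_lX_l^\top\beta^*-X_i^\top\beta^*,\qquad u_r=\max_i\big(|X_i^\top(\theta_r-\beta^*)|-g_i/2\big)\ge0.$$
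Comparing arm $i$ with an optimal arm and with $\hat a$ gives
$$\tfrac12g_i-2u_r\le\hat g_i\le\tfrac32g_i+2u_r.\tag{9}$$
Since $\sum_ip_i\hat g_i\le K\delta_r$, the expected regret per round in epoch $r$ is at most
$$\kappa_1\mathbb E\sum_ip_ig_i\le\kappa_1(2K\delta_r+4\,\mathbb Eu_r).\tag{10}$$

*Without symmetry.* Let $\mathcal E=\sum_ip_i(X_i^\top(\theta_{r+1}-\beta^*))^2$, whose mean is bounded by Lemma 8. Every arm, including $\hat a$, has $p_i\ge\delta_r/(K\delta_r+\hat g_i)$. By (9),
$$|X_i^\top(\theta_{r+1}-\beta^*)|\le\sqrt{\frac{\mathcal E}{p_i}}\le\frac{\delta_r}{4p_i}+\frac{\mathcal E}{\delta_r}\le\frac{K\delta_r}4+\frac38g_i+\frac{u_r}2+\frac{\mathcal E}{\delta_r}.$$
Therefore
$$\mathbb Eu_{r+1}\le\tfrac12\mathbb Eu_r+C\kappa^3\bar w\Lambda\sqrt{K/n_r}.$$
We have $u_1\le\bar w$, $n_{r+1}=2n_r$ and $\sqrt2/2<1$. Induction gives $\mathbb Eu_r\le C\kappa^3\bar w\Lambda\sqrt{K/n_r}$.

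The epochs begun by time $T$ satisfy $\sum_r\sqrt{n_r}\le C\sqrt T$, and $\kappa_1\bar w=\kappa\bar\sigma$. Summing (10) proves Theorem 4(ii), and hence Theorem 2 when $\nu\ge\Lambda$.

*With symmetry and $K=2$.* The sampling rule satisfies the hypothesis of Lemma 4, so $G_r\succeq\Sigma/\nu$. By Lemma 8,
$$\mathbb Eu_{r+1}\le\big(2\,\mathbb E\|\theta_{r+1}-\beta^*\|_\Sigma^2\big)^{1/2}\le C\kappa^{3/2}\bar w\sqrt{\nu\Lambda/n_r}.$$
Summing (10) proves the remaining case of Theorem 2. ∎

## Appendix D. Proofs of the Results in Section 6

We use Szarek's (1976) form of Khintchine's inequality: $\mathbb E|\xi^\top v|\ge\|v\|_2/\sqrt2$ for a vector $\xi$ of independent uniform signs.

For $p\le d$, the *sign design* has $X_{t,1}=\xi_t/\sqrt p$ on the first $p$ coordinates, zeros elsewhere, and $X_{t,2}=-X_{t,1}$. It has $\nu=1$ and $x_\infty^2=1/p$. Assumption 3 holds with $\phi_0^2=1/p$ for every $S_0\subseteq[p]$.

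### D.1 Proof of Theorem 3(i)

Let $N=\lfloor d_*/s_0\rfloor\ge1$. Use the sign design with $p=s_0N\le d_*$, so that $1/p\ge\phi_0^2$. Draw $\vartheta_1,\dots,\vartheta_{s_0}$ independently and uniformly from the $2N$ signed basis vectors of $\mathbb R^N$, and concatenate them into $\vartheta$. Set
$$\beta^*=\Delta\sqrt N\,\vartheta,\qquad\Delta^2=\frac{\sigma^2s_0\log(2N)}{25T},\qquad a=\tfrac12\log(2N).$$
Then $\|\beta^*\|_2^2=p\Delta^2\le b^2$.

Replacing $\vartheta_l$ by zero changes every mean reward by $\Delta/\sqrt{s_0}$ in absolute value. Conditioning on the other blocks and using the chain rule for relative entropy, the mutual information between $\vartheta_l$ and the history is at most $T\Delta^2/(2s_0\sigma^2)=a/25$.

Fix a round. Let $\bar\vartheta$ be the posterior mean before it, and let $\vartheta'$ be a conditionally independent posterior draw. Apply the Donsker–Varadhan inequality to the law of $(\vartheta_l,\vartheta_l')$ and the product of its marginals:
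$$a\,\mathbb E\|\bar\vartheta_l\|_2^2=a\,\mathbb E[\vartheta_l^\top\vartheta_l']\le\frac a{25}+\log\Big(1+\frac{\cosh a-1}N\Big).$$
We have $\cosh a-1\le\frac a2\sinh a\le a\sqrt{2N}/4$. Hence $\mathbb E\|\bar\vartheta_l\|_2^2\le1/25+\sqrt2/4<0.4$.

The policy's expected reward in this round is at most $\Delta s_0^{-1/2}\,\mathbb E|\xi^\top\bar\vartheta|\le\Delta\sqrt{0.4}$. The optimal expected reward is at least $\Delta/\sqrt2$. So the regret, averaged over the prior, is at least $0.07\,T\Delta$. Finally, $2N\ge\max\{2,d_*/s_0\}$ gives $s_0\log(2N)\ge cL$. ∎

### D.2 Proof of Theorem 3(ii)

Rescale so that $\sigma=1$. Let $N=d-1$ and index the coordinates by $0,\dots,N$. Let $\xi$ be uniform on $\{\pm1\}^N$. Independently, let $\chi=1$ with probability $\nu/(1+\nu)$ and $\chi=-1$ otherwise. The two arms have features
$$X_1=\chi\,(1,\xi/\sqrt N)/\sqrt2,\qquad X_2=0.$$
Assumption 4 holds with constant $\nu$, and $\Sigma=\frac14\operatorname{diag}(1,I_N/N)$ is positive definite. For $j\in[N]$, define
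$$\Delta=\frac{\min\{\sqrt{\nu\log N},\ f^{-1}\log N\}}{24\sqrt T},\qquad\beta^0=-\frac\Delta{\sqrt2}e_0,\qquad\beta^j=\beta^0+\Delta\sqrt{2N}\,e_j.$$
The condition on $T$ ensures that $\Delta\le1$ and that all these vectors have norm at most $b$. The instance $\beta^0$ has $s_0=1$ and $\phi_0^2=1/4$. Arm 1 has mean $-\chi\Delta/2$ under $\beta^0$ and $\chi\Delta(\xi_j-1/2)$ under $\beta^j$.

*Arm 1 is rarely pulled under $\beta^0$.* Let $n$ be its number of pulls. Each pull with $\chi=1$ costs $\Delta/2$, so
$$\mathbb E_0n\le\frac T{1+\nu}+\frac{2f\sqrt T}\Delta\le\min\Big\{\frac T{64},\ \frac{\log N}{8\Delta^2}\Big\}$$
when $C_0$ is large. Put $n_0=\min\{T/16,\ \log N/(2\Delta^2)\}$ and $E=\{n\le n_0\}$. By Markov's inequality, $\mathbb P_0(E)\ge3/4$.

*The same holds under some $\beta^j$.* Let $W_t^j$ be the likelihood ratio of $\beta^j$ to $\beta^0$ up to round $t$, counting only the first $\lfloor n_0\rfloor$ pulls of arm 1. Under $\mathbb P_0$, each counted pull multiplies it by $\exp(\chi\Delta\xi_j\epsilon-\Delta^2/2)$ with $\epsilon\sim N(0,1)$. Dividing $(W_t^j)^2$ by $e^{\Delta^2}$ for each counted pull gives a martingale. Hence $\mathbb E_0(W_t^j)^2\le e^{n_0\Delta^2}\le\sqrt N$.

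Let $\bar W_t=N^{-1}\sum_jW_t^j$. Given the history, the context and a counted pull, its increment has mean zero and variance
$$N^{-2}\sum_{j,j'}W_{t-1}^jW_{t-1}^{j'}\big(e^{\Delta^2\xi_j\xi_{j'}}-1\big).$$
This expression is nonnegative for every $\xi$, so it bounds the conditional variance whatever action is taken. Average over $\xi$, using $\cosh(\Delta^2)-1\le\Delta^4$ for $j\ne j'$ and $e^{\Delta^2}-1\le2\Delta^2$ for $j=j'$. This gives
$$\mathbb E_0\bar W_t^2\le(1+\Delta^4)\,\mathbb E_0\bar W_{t-1}^2+2\Delta^2/\sqrt N.$$
Since $T\Delta^2\le\log^2N$, for large $C_0$ we obtain
$$\mathbb E_0\bar W_T^2\le e^{(\log N)^4/T}\Big(1+\frac{2\log^2N}{\sqrt N}\Big)\le\frac{17}{16}.$$
Thus $\mathbb E_0|\bar W_T-1|\le1/4$. On $E$, each $W_T^j$ is the full likelihood ratio, so
$$\frac1N\sum_j\mathbb P_j(E)=\mathbb E_0[\mathbf 1_E\bar W_T]\ge\frac12.$$

*Conclusion.* Fix $j$ with $\mathbb P_j(E)\ge1/2$. Each round has $\chi=\xi_j=1$ with probability at least $1/4$. With probability at least $3/4$, there are at least $T/8$ such rounds. So with probability at least $1/4$, arm 2 is pulled in at least $T/16$ of them, each time at cost $\Delta/2$. The regret is at least $T\Delta/128$. ∎

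### D.3 Proof of Proposition 1

*Upper bound.* The penalty equals $3\sigma\omega/\sqrt t$ with $\omega=\frac23x_{\max}\sqrt{4\log t+2\log d}$. For $t\ge2$ we have $\omega\ge x_{\max}\ge\omega(1)$ and $A\omega^2\ge1$. Lemma 6 with $k=1$ and the definition of $\mathcal G_t$ give
$$\mathbb E[\mathbf 1_{\mathcal G_t}\|v\|_\Sigma^2]\le Cw^2\nu A\omega^2/t\le Cw^2\nu^2D\log(dt)/t.$$
Sum over rounds as in Appendix B.

*Lower bound.* Use the sign design. Let $\lambda=2\sigma\sqrt{\log(dT)/T}$, and set $\beta_j^*=p\lambda/2$ for $j\le s_0$ and $\beta_j^*=0$ otherwise. Then $D=s_0p$ and
$$\Delta^2:=\|\beta^*\|_\Sigma^2=\sigma^2D\log(dT)/T.$$
Take $T\ge4$ large enough that $\Delta\le\sigma$, $\|\beta^*\|_2\le b$ and $\log(dT)\ge8$.

For $T/2\le t<T$ we have $\lambda_t\ge\lambda$. Each summand of $-\nabla\ell_t(0)=t^{-1}\sum_\tau Y_\tau X_\tau$ has conditional mean $\beta^*/p$ and expected squared norm at most $2\sigma^2$. Hence
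$$\mathbb E\|\nabla\ell_t(0)+\beta^*/p\|_2^2\le4\sigma^2/T\le\tfrac12(\lambda/2)^2.$$
Since $\|\beta^*/p\|_\infty=\lambda/2$, with probability at least $1/2$ we have $\|\nabla\ell_t(0)\|_\infty<\lambda_t$. Zero is then the unique Lasso estimate, so the next arm is uniform and its expected regret is at least $\Delta/\sqrt2$. Summing over these rounds gives $\mathcal R(T)\ge cT\Delta$. ∎
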